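# When Is a Linear Probe Enough? A Sharp Noise Threshold for Auditing Pooled Attention Memories

Claude

*Autonomous unpublished manuscript*

## Abstract

Can one measure what an attention memory has lost without fitting its best decoder? We answer this for pooled memories: sums of arbitrary features of $N$ independent tokens, read with Gaussian noise of standard deviation $\tau$, in units where one token moves the sum by at most one. There is a sharp threshold at $\tau_c=\sqrt{\log N/(8\pi^2)}$.

If $\tau$ exceeds $\tau_c$ by a fixed factor, the Fisher information lost under optimal decoding equals that lost by a linear probe, up to relative error $O(1/\log N)$. The bound is nonasymptotic and does not depend on the memory dimension. One linear system built from two simulated prompts estimates the loss with vanishing relative bias. For in-context regression, this gives a finite-context risk certificate against every decoder. In fixed task dimension, with a compactly supported prior and an identifiability condition, it gives the exact leading Bayes risk.

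If $\tau$ is below $\tau_c$ by a fixed factor, there are memories with position-dependent features that retain almost all the information while the probe detects almost none. Assuming Learning With Errors is hard, no polynomial-time audit can then distinguish almost lossless memories from almost uninformative ones.

## 1 Introduction

When a decoder predicts poorly from a memory, either the information is absent or the decoder has failed to find it. An *audit* should decide which. Its conclusion must hold for all decoders, including those nobody can train.

Anonymous (2026) studies this question for in-context regression. That paper shows that a fixed list of polynomial moments asymptotically retains a projection of the score. It also certifies a finite-context loss for the Gram matrix, using transformations of the prompt that leave the Gram unchanged. The first result fixes the memory dimension before the context grows. The second needs explicit level sets and a numerical posterior, and reveals only part of the loss. The paper leaves open how to obtain informative audits when the optimal decoder is out of reach.

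We resolve this question, at the level of Fisher information, for memories

$$M=\sum_{i=1}^N\phi_i(z_i)+\tau G,\qquad G\sim\mathcal N(0,I_m),\qquad \sup_{z,z'}\|\phi_i(z)-\phi_i(z')\|\le1. \tag{1}$$

The tokens $z_i$ are independent given the task. The features are arbitrary measurable maps, and $m$ may be much larger than $N$. This includes one layer of linear attention after any bounded tokenwise network, with any positional encoding. Our results concern the two sides of

$$\tau_c=\sqrt{\frac{\log N}{8\pi^2}}.$$

- **Above the threshold, a linear probe is a complete audit.** Nonlinear decoding recovers only a vanishing fraction of the Fisher information that the probe misses (Theorem 3.1). Given a simulator and its token scores, the loss can be estimated in polynomial time (Proposition 3.2). Section 4 converts it into decision risk.
- **Below the threshold, no efficient audit works in general.** The probe can be entirely wrong. Under the Learning With Errors (LWE) assumption, every polynomial-time replacement also fails, already for one-dimensional regression with Laplace noise (Theorem 5.1).

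The required noise is small. After mean pooling it is of order $\sqrt{\log N}/N$, whereas a fixed feature has sampling error of order $N^{-1/2}$. In particular, it does not make the memory Gaussian. If each token writes a bit to its own coordinate and $\tau$ is polylogarithmic, then $M$ is far in total variation from the Gaussian with its mean and covariance. Our proof therefore uses no central limit theorem for $M$. It isolates the one mechanism by which a nonlinear decoder can gain, periodicity along the jump made by a single token, and bounds its total effect.

## 2 Related Work

**Probes and audits.** Linear probes are a standard diagnostic for representations (Alain & Bengio, 2016). A standard objection is that they only lower-bound the information present (Pimentel et al., 2020). The same applies to the moment-based Fisher bounds used by Weimar et al. (2025). In the other direction, Bayes error admits no distribution-free estimation rate (Antos et al., 1999). Kumar & Kargaran (2026) certify lower bounds on risk over prescribed decoder classes. The closest work is Anonymous (2026), whose witnesses cover all decoders and prompted our use of paired prompts. Our bounds are two-sided and need no description of the memory's level sets.

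**Information in sums.** Score projection is classical (Godambe, 1960; Hansen, 1982), as is the preservation of local asymptotic normality under compression (Le Cam & Yang, 1988). Dembo et al. (2001) and Johnson (2020) study the spectrum of conditional expectation given a sum. For bounded i.i.d. features, the Wasserstein bound of Eldan et al. (2020) gives a Gaussian approximation of (1) in total variation when $\tau\gg\sqrt{m\log N}$. For the retained information, we remove $m$ and find the exact constant. The proof combines Lindeberg replacement (see Chatterjee, 2006) with dithering (Schuchman, 1964).

**Lattices.** Gaussian noise erases lattice structure above a smoothing parameter (Micciancio & Regev, 2007), whose complexity was studied by Chung et al. (2013). Indistinguishable lossy and injective encodings are a basic tool in cryptography (Regev, 2009; Peikert & Waters, 2008). We use that idea in Section 5. The new step is to realize it in a pooled memory at every noise level up to the threshold.

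## 3 Information Retained by a Pooled Memory

### 3.1 Optimal loss and probe loss

Let $S=\sum_i s_i(z_i)$ be a square-integrable additive target in $\mathbb R^d$. Define

$$\mathcal L^*=\mathbb E\operatorname{Cov}(S\mid M),\qquad \mathcal L=\operatorname{Cov}(S)-\operatorname{Cov}(S,M)\operatorname{Cov}(M)^{-1}\operatorname{Cov}(M,S).$$

These are the error covariances of the best measurable decoder and the best affine decoder.

In the main application, the token law $P_w$ is differentiable in quadratic mean and $s_i=s$ is its score. The score of $M$ is then $\mathbb E[S\mid M]$ (Le Cam & Yang, 1988), so

$$\mathcal L^*(w)=I_{\rm full}(w)-I_M(w)$$

is exactly the Fisher information lost by the memory. For regression $Y=X^\top w+\varepsilon$ with noise density $f$, the score is $X\psi(\varepsilon)$, where $\psi=-f'/f$.

Throughout, $C$ denotes a universal constant.

### 3.2 Completeness of the linear probe

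**Theorem 3.1 (Dimension-free completeness).** *Let $z_1,\dots,z_N$ be independent, and let $M$ satisfy (1) with $G$ independent of the tokens and $\tau\ge1$. For every $N,m,d$ and every square-integrable additive target,*

$$(1-\eta)\,\mathcal L\preceq\mathcal L^*\preceq\mathcal L,\qquad \eta=\min\Big\{1,\ C\big(\tau^{-2}+\tau^2\sqrt N\,e^{-4\pi^2\tau^2}\big)\Big\}. \tag{2}$$

*In particular, $\eta=O(1/\log N)$ if $\tau\ge(1+\kappa)\tau_c$ for a fixed $\kappa>0$.*

The error is relative to the loss, so the bound is informative even for a nearly sufficient memory.

**Proof structure.** Replacing one token moves the memory along a line. On that line, split the decoder into a part that is periodic under the move and a remainder. A discrete Poincaré inequality controls the remainder by the token's influence on the decoder. Gaussian noise damps the periodic part by roughly $e^{-2\pi^2\tau^2}$.

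Adding these errors directly would require $Ne^{-4\pi^2\tau^2}\ll1$, because many tokens can share one periodic component. To avoid counting that component repeatedly, we average the tokens out one at a time and dither each with probability about $N^{-1/2}$. Each use of a periodic component then consumes some of the decoder's $L^2$ norm. This replaces $N$ by $\sqrt N$ and gives the sharp threshold. Appendix A contains the proof.

**Softmax caches.** Since (2) does not involve $m$, martingale convergence extends it to features in $\ell^2$, with independent noise in each coordinate. The numerator and denominator of a softmax head, for all queries at once, are linear images of $\sum_i\Psi(k_i)\otimes(1,v_i)$, where $\langle\Psi(k),\Psi(k')\rangle=e^{k^\top k'}$. For bounded tokenwise keys and values, this sum can be scaled to fit (1). The audit below then uses only the kernel $e^{k^\top k'}(1+v^\top v')$.

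### 3.3 An audit from two prompts

Draw independent prompts $(z_i)$ and $(z_i')$ from the same task. Let $\mathsf S\in\mathbb R^{N\times d}$ have rows $(s_i(z_i)-s_i(z_i'))/\sqrt2$. Let $K$ be the Gram matrix of the vectors $u_i=(\phi_i(z_i)-\phi_i(z_i'))/\sqrt2$. Define

$$\widehat{\mathcal L}=\mathsf S^\top(I_N+K/\tau^2)^{-1}\mathsf S. \tag{3}$$

**Proposition 3.2 (The audit statistic).** *Under the assumptions of Theorem 3.1,*

$$\Big(1-\frac1{2\tau^2}\Big)\mathcal L\preceq\mathbb E\widehat{\mathcal L}\preceq\mathcal L.$$

*Consequently, $(1-\eta)\mathbb E\widehat{\mathcal L}\preceq\mathcal L^*\preceq(1+\tau^{-2})\mathbb E\widehat{\mathcal L}$.*

*Proof.* By taking quadratic forms, assume $d=1$. The ridge identity gives

$$\widehat{\mathcal L}=\min_\theta\Big\{\sum_i(\mathsf S_i-\theta^\top u_i)^2+\tau^2\|\theta\|^2\Big\}.$$

The objective has expectation $\operatorname{Var}(S-\theta^\top M)$, which proves the upper bound.

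Let $\theta$ minimize that expectation and put $\rho_i=\mathsf S_i-\theta^\top u_i$. Then $\sum_i\mathbb E\rho_iu_i=\tau^2\theta$, and

$$\mathcal L=\mathbb E\|\rho\|^2+\tau^2\|\theta\|^2=\mathbb E\rho^\top\mathsf S.$$

Completing a square in (3) gives

$$\widehat{\mathcal L}\ge2\rho^\top\mathsf S-\|\rho\|^2-\tau^{-2}\Big\|\sum_i\rho_iu_i\Big\|^2.$$

By independence and $\|u_i\|^2\le1/2$, the last squared norm has expectation at most $\tau^4\|\theta\|^2+\mathbb E\|\rho\|^2/2$. Taking expectations proves the lower bound. ∎

Also $0\preceq\widehat{\mathcal L}\preceq\mathsf S^\top\mathsf S$. For a scalar score of bounded kurtosis, $O(\alpha^{-2})$ prompt pairs therefore estimate the lost fraction of information within $\alpha+O(\eta)$, with probability $0.99$. No posterior is computed.

## 4 From the Audit to Decision Risk

### 4.1 The retained experiment

For i.i.d. tokens, write $J_N(w)=\{I_{\rm full}(w)-\mathcal L(w)\}/N$ for the information per token reported by the probe.

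**Theorem 4.1 (Limit experiment).** *Fix $d$ and $\kappa>0$. Let the tokens be i.i.d. from a family that is differentiable in quadratic mean at $w_0\in\mathbb R^d$. Take any sequence of memories (1), of any dimensions, with $\tau\ge(1+\kappa)\tau_c$ and $J_N(w_0)\to J$. On every compact set of $t$, observing $M$ under $w_0+t/\sqrt N$ converges in Le Cam distance to observing $\mathcal N(Jt,J)$.*

For one fixed bounded feature map and $\tau^2=o(N)$, the matrix $J$ is the covariance of the score's projection onto the centered features. This is the projection law that Anonymous (2026) proves for noiseless moments. With read noise, it requires no regularity of the features, and $J_N$ extends it to features that change or multiply with $N$.

### 4.2 Bayes risk in regression

Let $Y_i=X_i^\top W+\varepsilon_i$, with $W$, the $X_i\sim\mathcal N(0,I_d)$, and the $\varepsilon_i\sim f$ all independent. Assume $f$ is absolutely continuous with finite Fisher information $I_f$. Write

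$$R_M^*=\inf_{\widehat W}\mathbb E\|\widehat W(M)-W\|^2.$$

This is also the optimal risk for predicting $X_q^\top W$ at an independent standard Gaussian query.

**Theorem 4.2 (Risk of the best decoder).**

*(a) If $W\sim\mathcal N(w_0,\sigma^2I_d)$, then for all $N,m,d$ and $\tau\ge1$,*

$$R_M^*\ge\operatorname{tr}\Big[\big\{(\sigma^{-2}+NI_f)I_d-(1-\eta)\mathbb E\widehat{\mathcal L}\big\}^{-1}\Big],$$

*where the expectation includes $W$.*

*(b) Fix $d$, $f$, $\kappa>0$, and a continuous, compactly supported prior density. Let $\tau\ge(1+\kappa)\tau_c$. Suppose that $J_N(w)\succeq cI_d$ on the prior's support for a fixed $c>0$, and that some decoder satisfies $\mathbb E\|\widetilde W(M)-W\|^4=O(N^{-2})$. Then*

$$NR_M^*=\mathbb E\operatorname{tr}\big[J_N(W)^{-1}\big]+o(1).$$

**Why identifiability is needed.** Fisher information is local, and cannot detect distant tasks that produce the same memory. The conditions in (b) exclude this. They hold for large $N$ if, for example, $f$ has mean zero and a fourth moment, $\tau\le N^{1/6}$, and one block of $M$ stores $\sum_iX_iY_i$, with terms clipped at norm $N^{1/3}$ and scaled by a constant times $N^{-1/3}$. Appendix B proves both theorems.

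## 5 Below the Threshold

We use the following standard assumption.

**LWE assumption.** Let $q$ be a prime in $[n^5,2n^5]$ and let $k=n^2$. Draw $A\in\mathbb Z_q^{k\times n}$ and $\mathbf s\in\mathbb Z_q^n$ uniformly, and let $e$ have independent rounded $\mathcal N(0,n)$ entries. No randomized polynomial-time algorithm distinguishes $(A,A\mathbf s+e\bmod q)$ from a uniform pair $(A,b)$ with constant advantage for all large $n$.

Regev (2009) derives this from the worst-case quantum hardness of approximating lattice problems within polynomial factors.

**Theorem 5.1 (The threshold is sharp).** *Fix $\kappa\in(0,1)$ and any sequence $0<\tau\le(1-\kappa)\tau_c$. Consider one-dimensional regression with Gaussian design and Laplace noise, at $w=0$. Allow position-dependent features and $m\le N$.*

*(a) Unconditionally, there are memories (1) with $\mathcal L/I_{\rm full}\to1$ and $\mathcal L^*/I_{\rm full}\to0$.*

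*(b) Under the LWE assumption, no randomized $\operatorname{poly}(N)$-time algorithm, given the features explicitly, distinguishes $I_M\ge0.99\,I_{\rm full}$ from $I_M\le0.01\,I_{\rm full}$ with probability $2/3$ on all such memories, for all large $N$.*

**Why the constant is $8\pi^2$.** Write the same signal $\xi$ into $r$ coordinates, and let $N/r$ tokens add random bits to each coordinate. To a linear probe, the bits are noise of variance about $N/r$. Averaging the coordinates leaves variance about $N/r^2$, which hides $\xi$ if $r\ll\sqrt N$.

A decoder that reduces modulo one removes the bits. It recovers $\xi\bmod1$ if $re^{-4\pi^2\tau^2}\gg1$. The two requirements are compatible when $\sqrt N e^{-4\pi^2\tau^2}\gg1$, which is the quantity in (2).

Below the threshold, a pooled memory can therefore perform modular arithmetic. Appendix C uses this to embed an LWE instance.

## 6 Discussion

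For noisy pooled memories, the choice between linear and more powerful probes has a precise answer. Above $\tau_c$, the linear probe already measures the loss under optimal decoding. Below $\tau_c$, no efficient method measures it in general, unless LWE is easy. In the worst case, additional polynomial computation does not move the threshold.

**Scope and next questions.** The positive results require Gaussian read noise, bounded features, conditionally independent tokens, and one pooling stage. They do not cover deep stacks whose features depend on earlier summaries of the same tokens. The audit needs token scores, so it is intended for simulated tasks.

The threshold grows very slowly. At realistic context lengths the operative term in (2) is $C/\tau^2$, and we have not optimized $C$. The hard memories use positional features, and we do not determine the threshold constant when all tokens share one feature map. Finally, the hardness is worst-case. Structured memories such as the exact Gram can remain auditable without noise.

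## A Proof of Theorem 3.1

### A.1 A lemma on one line

Let $\gamma$ be the standard normal density and let $0<h\le1$. Put $\epsilon(h)=h^{-1}e^{-2\pi^2/h^2}$. This function is increasing and is at most $Ch^2$. For a bounded measurable $f:\mathbb R\to\mathbb R$, define

$$Bf(x)=\frac{f(x+h/2)+f(x-h/2)}2,\qquad Uf(x)=\frac1h\int_{-h/2}^{h/2}f(x+t)\,dt,$$

and $Df(x)=f(x+h/2)-f(x-h/2)$. Set

$$\|f\|_*^2=\int f^2\,B\gamma,\qquad \mathcal D(f)^2=\int(Df)^2\gamma,\qquad \mathcal V(f)^2=\int\{U(f^2)-(Uf)^2\}\gamma.$$

**Lemma A.1.** *Let $\mathcal E=h\mathcal D(f)+\epsilon(h)\mathcal V(f)$. For every affine function $\ell$,*

$$\Big|\int\ell\,(Uf-Bf)\,\gamma\Big|\le C\|\ell\|_{L^2(\gamma)}\,\mathcal E, \tag{4}$$

$$\int\{U(f^2)-B(f^2)\}\gamma\le C\|f\|_*\,\mathcal E. \tag{5}$$

*Proof.* **Periodic decomposition.** Fix $x_0\in[-h/2,h/2)$. For $i\ge1$, let $x_i=x_0+ih$ and $y_i=x_i-h/2\ge0$. Then $B\gamma(x_i)\le\gamma(y_i)$, and $\gamma(y_i)\le\gamma(y_j)e^{-(i-j)^2h^2/2}$ for $i\ge j\ge1$. Hence

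$$\sqrt{B\gamma(x_i)}\,|f(x_i)-f(x_0)|\le\sum_{j=1}^ie^{-(i-j)^2h^2/4}\sqrt{\gamma(y_j)}\,|Df(y_j)|.$$

The convolution kernel has sum at most $1+\sqrt\pi/h\le3/h$. Apply Young's inequality, repeat for negative $i$, and integrate the squares over $x_0$. This shows that $f$ is within $3\mathcal D(f)/h$ of an $h$-periodic function in $\|\cdot\|_*$.

Let $g$ be the orthogonal projection of $f$ onto the $h$-periodic functions in this norm, and let $f_0=f-g$. Then

$$\|g\|_*\le\|f\|_*,\qquad\|f_0\|_*\le\min\{\|f\|_*,\ 3\mathcal D(f)/h\}. \tag{6}$$

Write $\langle\cdot\rangle$ for the average over one period and put $v^2=\langle(g-\langle g\rangle)^2\rangle$. Then $\mathcal V(g)=v$. Also

$$U\gamma(x)\le\gamma(x)\cosh(hx/2)=e^{h^2/8}B\gamma(x), \tag{7}$$

so $\mathcal V(f_0)\le2\|f_0\|_*$. Since $\mathcal V$ is a seminorm, $v\le\mathcal V(f)+6\mathcal D(f)/h$. Therefore

$$\epsilon(h)\,v\le C\mathcal E. \tag{8}$$

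**Kernel estimates.** Normalize $\|\ell\|_{L^2(\gamma)}=1$ and let $k_\ell=(U-B)(\ell\gamma)$. The integral in (4) is $\int fk_\ell$, and that in (5) is $\int f^2k_1$. The error bound for the trapezoid rule, together with $\sup_{|t|\le h/2}\gamma(x+t)\le3B\gamma(x)$, gives

$$|k_\ell(x)|\le Ch^2(1+|x|)^3B\gamma(x). \tag{9}$$

The Fourier transform of $k_\ell$ vanishes at zero and is bounded by $C(1+|\omega|)e^{-\omega^2/2}$. Poisson summation gives $|h\sum_jk_\ell(x+jh)|\le C\epsilon(h)$. Thus, for any periodic $\chi$ and any constant $c$,

$$\Big|\int\chi k_\ell\Big|\le C\epsilon(h)\langle|\chi-c|\rangle. \tag{10}$$

By (6) and (9), $|\int f_0k_\ell|\le Ch\mathcal D(f)$. By (8) and (10), $|\int gk_\ell|\le C\mathcal E$. This proves (4).

**The quadratic estimate.** Poisson summation also gives $h\sum_jB\gamma(x+jh)\ge1/2$, so $\langle g^2\rangle\le2\|f\|_*^2$. The corresponding sum for $(1+|x|)^6B\gamma$ is at most $C$, so $\int g^2(1+|x|)^6B\gamma\le C\|f\|_*^2$. Expand $f^2=g^2+2gf_0+f_0^2$. Using (10), (9), and (7), respectively,

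$$\int g^2k_1\le C\epsilon(h)\big\langle|g^2-\langle g\rangle^2|\big\rangle\le C\epsilon(h)v\|f\|_*,$$

$$\int gf_0k_1\le Ch^2\|f\|_*\|f_0\|_*,\qquad\int f_0^2k_1\le h^2\|f_0\|_*^2.$$

Now (6) and (8) give (5). ∎

### A.2 Reduction to a correlation bound

The upper bound in (2) is immediate. For the lower bound, take quadratic forms and assume $d=1$.

Center the summands and divide $M$ by $\tau$. Then $M=G+\sum_i\xi_i$, where the range of each $\xi_i=\xi_i(z_i)$ has diameter at most $h=1/\tau$. Write $\epsilon=\epsilon(h)$. We may assume $\sqrt N\epsilon^2\le1$, since otherwise $\eta=1$.

Let $\theta$ be the optimal linear coefficient, and define

$$r_i=s_i-\theta^\top\xi_i,\qquad\beta_i=\mathbb E[r_i\xi_i],\qquad R=S-\theta^\top M.$$

The normal equation is $\sum_i\beta_i=\theta$. Therefore

$$R=\sum_i(r_i-\beta_i^\top G),\qquad\mathcal L=\sum_i\|r_i\|_2^2+\|\theta\|^2.$$

Since $\mathcal L^*=\mathcal L-\|\mathbb E[R\mid M]\|_2^2$, it suffices to prove

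$$|\mathbb E[RF(M)]|^2\le C(h^2+\sqrt N\epsilon^2)\mathcal L \tag{11}$$

for every bounded measurable $F$ with $\|F(M)\|_2\le1$.

For $0\le j\le N$, put

$$M_j=G+\sum_{i>j}\xi_i,\qquad R_j=\sum_{i>j}(r_i-\beta_i^\top G).$$

For a uniformly random index set $I$ of any fixed size, expanding the square gives

$$\mathbb E\Big\|\sum_{i\in I}\beta_i\Big\|^2\le\sum_i\|\beta_i\|^2+\|\theta\|^2.$$

Moreover, $\|\beta_i\|\le\|r_i\|_2$. Averaging over permutations shows that we can order the tokens so that

$$\sum_{j=1}^N\|R_j\|_2^2\le2N\mathcal L. \tag{12}$$

### A.3 Averaging with a small dither

Let $z_j'$ be an independent copy of $z_j$, with associated values $\xi_j'$ and $r_j'$. Let $\widetilde\xi_j$ be uniform on the segment from $\xi_j$ to $\xi_j'$. Set $p=1/(2\sqrt N)$, $F_0=F$, and

$$F_j(x)=(1-p)\,\mathbb EF_{j-1}(x+\xi_j)+p\,\mathbb EF_{j-1}(x+\widetilde\xi_j).$$

At step $j$, write $\Phi,\Phi',\widetilde\Phi$ for the values of $F_{j-1}$ at $M_j+\xi_j$, $M_j+\xi_j'$, and $M_j+\widetilde\xi_j$. Define

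$$n_j=\|F_j(M_j)\|_2,\qquad a_j^2=\mathbb E\operatorname{Var}(\Phi\mid M_j),\qquad v_j^2=\mathbb E\operatorname{Var}(\widetilde\Phi\mid M_j,z_j,z_j'),$$

and $e_j=ha_j+\epsilon v_j$.

To apply Lemma A.1, let $\delta=\xi_j-\xi_j'$. Condition on $z_j,z_j'$, on the later tokens, and on the component $G^\perp$ of $G$ orthogonal to $\delta$. Only the standard normal coordinate $x=\delta^\top G/\|\delta\|$ of $G$ remains random. Use the lemma with step $\|\delta\|\le h$ and

$$f(x)=F_{j-1}\Big(\frac{\xi_j+\xi_j'}2+\sum_{i>j}\xi_i+G^\perp+x\frac{\delta}{\|\delta\|}\Big).$$

Then $Bf=(\Phi+\Phi')/2$ and $Df=\Phi-\Phi'$, while $Uf$ is the average of $\widetilde\Phi$ along the segment. Averaging over the conditioning gives

$$\mathbb E\|f\|_*^2\le n_{j-1}^2,\qquad\mathbb E\mathcal D(f)^2=2a_j^2,\qquad\mathbb E\mathcal V(f)^2=v_j^2.$$

Here pairs with $\delta=0$ are omitted, since they contribute nothing to the differences below.

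The law of total variance for the mixture defining $F_j$, followed by (5) and Cauchy–Schwarz, gives

$$\begin{aligned}n_j^2&\le n_{j-1}^2+p\,\mathbb E[\widetilde\Phi^2-\Phi^2]-(1-p)a_j^2-pv_j^2\\&\le n_{j-1}^2+Cp\,n_{j-1}e_j-\tfrac12a_j^2-pv_j^2.\end{aligned}$$

By the arithmetic–geometric mean inequality,

$$n_j^2+\tfrac14a_j^2+\tfrac p2v_j^2\le\{1+C(p^2h^2+p\epsilon^2)\}\,n_{j-1}^2.$$

Since $N(p^2h^2+p\epsilon^2)\le1$, iteration gives $n_j\le C$. Summation then gives $\sum_ja_j^2\le C$ and $\sum_jv_j^2\le C\sqrt N$. Hence

$$\sum_je_j^2\le C(h^2+\sqrt N\epsilon^2). \tag{13}$$

### A.4 Telescoping

Let $T_j=\mathbb E[R_jF_j(M_j)]$, so $T_0=\mathbb E[RF(M)]$ and $T_N=0$. Since $(R_j,M_j)$ is independent of token $j$ and its dither,

$$T_{j-1}-T_j=\mathbb E[(r_j-\beta_j^\top G)\Phi]+p\,\mathbb E[R_j(\Phi-\widetilde\Phi)]. \tag{14}$$

In the second term, symmetry allows us to replace $\Phi$ by $Bf$. Under the conditioning above, $R_j$ is affine in $x$. By (4), this term has absolute value at most $Cp\|R_j\|_2e_j$.

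For the first term, put $\rho=r_j-r_j'$ and $\overline\Phi=\mathbb E[\Phi\mid G,z_{j+1},\dots,z_N]$. Independence and $\mathbb Er_j=0$ give

$$\mathbb E[r_j\Phi]=\tfrac12\mathbb E[\rho\,Df],\qquad\mathbb E[(\beta_j^\top G)\Phi]=\tfrac12\mathbb E[\rho(\delta^\top G)\overline\Phi].$$

Gaussian integration by parts gives $\int(Df)\gamma=\|\delta\|\int x(Uf)\gamma$. The first term of (14) therefore equals

$$\tfrac12\mathbb E[\rho(\delta^\top G)(Uf-Bf)]+\tfrac12\mathbb E[\rho(\delta^\top G)(Bf-\overline\Phi)].$$

By (4), the first summand is at most $C\|r_j\|_2e_j$ in absolute value. So is the second, because $\|\rho\,\delta^\top G\|_2\le\sqrt2h\|r_j\|_2$ and $\|Bf-\overline\Phi\|_2\le a_j$.

Summing (14) yields

$$|T_0|\le C\sum_je_j\big(\|r_j\|_2+p\|R_j\|_2\big).$$

Cauchy–Schwarz, (12), and (13) prove (11), and hence Theorem 3.1. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

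Write $P=P_{w_0}$. For a centered scalar $g\in L^2(P)$, let $S^g=N^{-1/2}\sum_ig(z_i)$. Let $\Delta^g=\theta^\top(M-\mathbb EM)$ be its linear projection, with variance $J^g$.

We have $\tau^2\|\theta\|^2\le J^g\le\|g\|_2^2$. Each token therefore contributes at most $\|g\|_2/\tau=o(1)$ to $\Delta^g$. By Lindeberg's theorem and Cramér–Wold, the projection $\Delta_N$ of the normalized vector score converges to $\mathcal N(0,J)$.

**Bounded scores.** Suppose $g$ is bounded. For $a\in[0,1]$, let $Q_a$ be the token law with $dQ_a/dP\propto e^{ag/\sqrt N}$, and let $\Lambda_a(M)$ be the resulting likelihood ratio of the memory. Then

$$\partial_a\log\Lambda_a=\mathbb E_a[S^g\mid M]-\mathbb E_aS^g.$$

The single-token density ratio is $1+O(N^{-1/2})$. By independence, the variance of every linear combination of $S^g$ and $M$ changes by only this relative amount. This has two consequences.

First, $\theta$ is within $o(1)$ of minimizing the linear prediction error under $Q_a$. Pythagoras and Theorem 3.1, applied under $Q_a$, give

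$$\big\|\partial_a\log\Lambda_a-(\Delta^g-\mathbb E_a\Delta^g)\big\|_{L^2(Q_a)}\to0$$

uniformly in $a$. Second, polarization gives $\partial_a\mathbb E_a\Delta^g=\operatorname{Cov}_a(\Delta^g,S^g)=J^g+o(1)$.

The ratios $dP^{\otimes N}/dQ_a^{\otimes N}$ are bounded in $L^2(Q_a^{\otimes N})$, so the displayed convergence also holds in $L^1$ under $P$. Integrating over $a$ gives

$$\log\Lambda_1=\Delta^g-J^g/2+o_P(1). \tag{15}$$

**General scores.** Fix $t$ and choose a bounded centered $g$ with $\|g-t^\top s\|_2\le\alpha$. Differentiability in quadratic mean bounds the Hellinger distance between $P_{w_0+t/\sqrt N}^{\otimes N}$ and $Q_1^{\otimes N}$ by $\alpha/2+o(1)$. Their memory likelihood ratios thus differ by $O(\alpha)+o(1)$ in $L^1$. Also $\|\Delta^g-t^\top\Delta_N\|_2\le\alpha$. Letting $\alpha\to0$ in (15), the memory likelihood ratio at $t$ is

$$\exp\big(t^\top\Delta_N-t^\top Jt/2\big)+o_P(1).$$

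Convergence of likelihood-ratio vectors implies convergence in Le Cam distance on finite parameter sets (Le Cam & Yang, 2000). On a compact set, the laws at $t$ and $t'$ are within $O(\|t-t'\|)+o(1)$ in total variation, uniformly, by the same Hellinger bound and data processing. The limit laws have the same property. Passing to finite nets completes the proof. ∎

### B.2 Proof of Theorem 4.2

**(a)** We use the van Trees argument (Gill & Levit, 1995). The score of the joint density in $w$ is $Z=S-(W-w_0)/\sigma^2$. Integration by parts gives $\mathbb E[(\widehat W-W)Z^\top]=I_d$ for bounded decoders, and hence for all square-integrable decoders.

In this identity, $Z$ may be replaced by $\mathbb E[Z\mid M,W]$, whose second-moment matrix is

$$(\sigma^{-2}+NI_f)I_d-\mathbb E\mathcal L^*(W).$$

Matrix Cauchy–Schwarz and Proposition 3.2 give the bound.

**(b)** Replacing $y$ by $y-x^\top w_0$ moves any center $w_0$ to zero and changes only the features. Theorem 4.1 allows arbitrary feature sequences. By a subsequence argument, its approximation by $\mathcal N(t,J_N(w_0)^{-1})$ is therefore uniform over centers in the prior's support. Pairwise total variation distances determine the information matrix of a Gaussian shift. It follows that $J_N(w)-J_N(w_0)\to0$ uniformly over such centers at distance $O(N^{-1/2})$.

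Following the localization in Anonymous (2026), tile the parameter space by cubes of side $a/\sqrt N$. Give the grid an independent uniform offset. Let $r_a(J)$ be the Bayes risk in the experiment $\mathcal N(t,J^{-1})$ under the uniform prior on a cube of side $a$.

An oracle told the cube containing $W$ has scaled risk $\mathbb E\,r_a(J_N(W))+o(1)$. Indeed, the scaled loss within a cube is bounded, and the prior is within $o(1)$ in $L^1$ of its cubewise average.

As $a\to\infty$, $r_a(J)\to\operatorname{tr}J^{-1}$ uniformly for $cI_d\preceq J\preceq I_fI_d$. The upper bound uses the observation itself. The lower bound applies van Trees to a smooth subdensity of the uniform prior with mass arbitrarily close to one. Since the oracle can only lower the risk, the lower bound in (b) follows.

For the upper bound, run the oracle rule using the cube that contains $\widetilde W$. Project the result onto the ball of radius $a^{1/4}/\sqrt N$ about $\widetilde W$. If this cube is correct and the ball contains $W$, the error is at most the oracle's.

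The fourth-moment assumption and the random offset show that the complementary event has probability $O(1/a)$. On it, the scaled squared error is at most $2a^{1/2}+2N\|\widetilde W-W\|^2$. By Cauchy–Schwarz, its contribution is $O(a^{-1/2})$. Let $N\to\infty$ and then $a\to\infty$. ∎

## C Proof of Theorem 5.1

### C.1 The memory

Take $f(e)=e^{-|e|}/2$. At $w=0$, the three variables

$$s_i=X_i\operatorname{sign}(Y_i),\qquad\zeta_i=\mathbf 1\{Y_i>0\},\qquad g_i=F_{\mathcal N}^{-1}(e^{-|Y_i|})$$

are independent, where $F_{\mathcal N}$ is the standard normal distribution function. Both $s_i$ and $g_i$ are standard normal, and $\zeta_i$ is a fair bit. The score is $s_i$. Thus, with $T=N^{-1/2}\sum_is_i$,

$$\mathcal L^*/I_{\rm full}=\mathbb E\operatorname{Var}(T\mid M).$$

Set $n=\lfloor N^{\kappa/100}\rfloor$, $k=n^2$, and $r=\lceil N^{1/2-\kappa/8}\rceil$. Let $(A,b)$ be an LWE challenge, with entries represented in $\{0,\dots,q-1\}$.

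Split the positions as evenly as possible into $n+k$ groups. The normalized sums of the $g_i$ over these groups form independent standard Gaussian vectors $\Gamma\in\mathbb R^n$ and $\Gamma'\in\mathbb R^k$.

Separately, split the positions as evenly as possible into $kr$ groups indexed by $(a,j)$. Let $H_{aj}$ be the sum of the $\zeta_i$ in group $(a,j)$. These are independent binomial variables, each with at least $N_0=N/(2kr)$ trials. Define

$$\xi=n^2A\Gamma+\frac{nT}{q}\,b+\frac1n\Gamma',\qquad M_{aj}=H_{aj}+\xi_a+\tau'G_{aj},\qquad\tau'=(1+\kappa/2)\tau. \tag{16}$$

This is a sum of token features, computable from $(A,b)$ in polynomial time.

To bound the features, clip $s_i$ and $g_i$ at $\log N$ inside the memory. One token then contributes $O(n^9\log N/\sqrt N)$ to $\xi$ in norm. After repetition in $r$ coordinates, this contribution is still $o(1)$. The token also writes one bit to one coordinate, so its feature has diameter $1+o(1)$. Dividing $M$ by $1+\kappa/2$ puts it in the form (1) for large $N$.

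Clipping changes the memory with probability $o(1)$. If the joint law of $(T,M)$ changes by $o(1)$ in total variation while $T$ stays standard normal, the optimal squared error changes by $o(1)$. To see this, truncate decoders at a slowly growing level. We may therefore compute $\mathcal L^*$ from the unclipped model (16).

### C.2 The probe detects nothing

The counts $H_{aj}$ are independent of the other terms, so $\operatorname{Cov}(M)\succeq(N_0/4)I$. Also $\|\operatorname{Cov}(M,T)\|^2\le krn^2$, with or without clipping. For every $(A,b)$,

$$1-\mathcal L/I_{\rm full}\le4krn^2/N_0=O(n^6N^{-\kappa/4})\to0.$$

### C.3 A uniform challenge gives an almost lossless memory

Write $\|x\|_{\mathbb T}=\max_a\operatorname{dist}(x_a,\mathbb Z)$. We claim that, with probability $1-o(1)$ over uniform $b$,

$$\|n^2Ay+tb/q\|_{\mathbb T}>1/50\qquad\text{for all }y\in[-n,n]^n,\ 1\le|t|\le n^2. \tag{17}$$

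Fix $(y,t)$. Each coordinate is uniform on an arithmetic progression of $q$ points with step $|t|/q$. It lies within $1/25$ of an integer with probability at most

$$\frac{|t|+2}{q}\Big(\frac{2q}{25|t|}+1\Big)\le\frac12.$$

The coordinates are independent, so all of them do so with probability at most $2^{-n^2}$. A grid of mesh $n^{-10}$ in $(y,t)$ has $e^{O(n\log n)}$ points, and rounding to it changes each coordinate by $o(1)$. A union bound proves (17).

Let $\lambda=e^{-2\pi^2\tau'^2}$. Since $\tau'\le(1-\kappa/2)\tau_c$, we have $r\lambda^2\ge N^{\kappa/8}$. Given $\xi$, the average $r^{-1}\sum_je^{2\pi\mathrm iM_{aj}}$ has mean $\lambda e^{2\pi\mathrm i\xi_a}$ and variance at most $1/r$. Its argument gives an estimate $\widehat\xi_a$ modulo one. Since $k/(r\lambda^2)\to0$, Chebyshev's inequality and a union bound give $\|\widehat\xi-\xi\|_{\mathbb T}\le1/200$ with probability $1-o(1)$.

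Now choose any $(y,t)\in[-n/2,n/2]^n\times[-n^2/2,n^2/2]$ satisfying

$$\|\widehat\xi-n^2Ay-tb/q\|_{\mathbb T}\le1/100.$$

With probability $1-o(1)$, the true pair $(\Gamma,nT)$ is feasible. In that case, (17) forces $|t-nT|<1$. Thus $t/n$ estimates $T$ consistently, and truncating this estimate gives $\mathbb E\operatorname{Var}(T\mid M)\to0$. Together with C.2, this proves (a).

### C.4 An LWE challenge gives an almost uninformative memory

Write $b=A\mathbf s+e+qc$ over the integers. With probability $1-o(1)$, we have $\|e\|_\infty\le n$, and then $\|c\|_\infty\le3nq$. Fix such a challenge.

Let $P_t$ be the law of $M$ given $nT=t$. By (16), increasing $t$ by an integer $l$ has the same effect as the three shifts

$$\Gamma\mapsto\Gamma+\frac{l\mathbf s}{qn^2},\qquad\Gamma'\mapsto\Gamma'+\frac{nle}{q},\qquad H_{aj}\mapsto H_{aj}+lc_a.$$

For $|l|\le2n^{5/4}$, both Gaussian shifts have norm $o(1)$.

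For the probabilities $p_j$ of a $\operatorname{Bin}(\nu,1/2)$ variable, direct calculation gives

$$\sum_j\big(\sqrt{p_j}-\sqrt{p_{j-1}}\big)^2\le\sum_j\frac{(p_j-p_{j-1})^2}{p_j+p_{j-1}}=\frac2{\nu+1}.$$

By the triangle inequality, an integer shift by $u$ has squared Hellinger distance at most $2u^2/\nu$. Summing over the $kr$ counts bounds their joint squared Hellinger distance by

$$\frac{2kr(3nql)^2}{N_0}=O(n^{19}N^{-\kappa/4})\to0.$$

Consequently, $\|P_t-P_{t-\lfloor t\rfloor}\|_{\rm TV}\to0$ uniformly for $|t|\le n^{5/4}$. This range contains $nT$ with probability $1-o(1)$.

Up to $o(1)$ in total variation, the memory therefore depends on $T$ only through the fractional part of $nT$. Given that fractional part, $T$ is a discrete Gaussian on a grid of mesh $1/n$. Its conditional mean tends uniformly to zero, by convergence of Riemann sums. Hence $\mathbb E\operatorname{Var}(T\mid M)\to1$.

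An algorithm as in (b), applied to this memory, would distinguish the challenges of C.3 from those of C.4 with advantage at least $1/3-o(1)$. Since $N$ is polynomial in $n$, this contradicts the LWE assumption. ∎
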